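\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Suu}{\boldsymbol{\Sigma}_{uu}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cP}{\mathcal{P}}
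\newcommand{\Ra}{R_{\mathrm{all}}}\newcommand{\Rc}{R_{\mathrm{cov}}}
\newcommand{\ii}{\mathrm{i}}

\title{When Can Subsampling Beat the Root-$r$ Rate\\ in Linear Models with Measurement Errors?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Corrected likelihood subsampling for linear models with measurement errors converges at the root-$r$ rate, where $r$ out of $n$ observations are retained. For clean data, faster rates are known. This paper studies when a faster rate survives measurement errors, optimizing over adaptive subsampling schemes and over all estimators. The measurement errors are independent of the covariates and have a known covariance matrix, but their distribution is unknown within a sub-Gaussian class.
Let $n^{\alpha}\le r\le n^{1-\alpha}$, let the slopes be nonzero, and let the covariates be independent or elliptical with eight moments. We prove that the local minimax mean squared error has order $1/r$ if and only if some covariate is normal. Otherwise, a response-dependent algorithm attains $1/(r\log n)$.
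Near a normal model, we find the minimax rate for all $\log^2 n\le r\le n$. With $\omega_n=\min\{1,\log r/\sqrt{\log n}\}$, it is $\omega_n^2/r$ for covariate-based schemes and $\omega_n^4/r$ for response-dependent schemes.
Finally, for one covariate with tails of type $\exp(-|x|^{\gamma})$, $\gamma>1$, a slope bounded away from zero and $n^{\alpha}\le r\le n^{1-\alpha}$, the covariate-based minimax rate is $r^{-1}(\log n)^{-(4/\gamma-2)_+}$.
\end{abstract}

\section{Introduction}

A subsample of size $r$ can be much more informative than $r$ typical observations, because a data set of size $n\gg r$ contains unusual ones. When the covariates are measured with error, an observation may look unusual only because its error is large. A correction that is valid on average then fails on the selected data. The basic question for subsampling in this setting is whether a large $n$ can still improve the rate of convergence, or only the constant in front of it.

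For clean data, \cite{Ma2015} analyzed leverage sampling, and \cite{WangZhuMa2018} derived A-optimal subsampling probabilities, which \cite{Yu2022} developed for Poisson sampling. \cite{Fithian2014} proposed an accept--reject scheme driven by the residuals of a pilot fit. \cite{WangYang2019} introduced information-based optimal subdata selection (IBOSS) and showed that selecting extreme covariates changes the rate. For normal covariates and fixed $r$, the variance of their slope estimator has order $1/(r\log n)$. More recently, \cite{Kong2026} studied subdata selection under model misspecification.

For measurement error models, \cite{Nakamura1990} developed the corrected score method. When the error variance is unknown, \cite{Reiersol1950} showed that the slope of a single covariate can fail to be identified only if that covariate is normal. \cite{Bickel1987} studied efficient estimation from a random sample. \cite{BenMoshe2021} extended the identification theorem to several covariates and built an estimator from the log characteristic function. In causal inference, \cite{Bodik2026} used heavy-tailed extremes to remove confounding, and \cite{Jin2025} found that normal treatment noise is a barrier to faster rates.

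\cite{Ju2024} brought the two subjects together. Assuming that the error covariance matrix is known, they proposed optimal and perturbation subsampling based on the corrected likelihood and obtained root-$r$ convergence. They optimize the sampling probabilities of one estimator, which leaves open what other schemes and estimators can do. Their simulations also show that IBOSS is less effective for normal covariates than for heavier tails. We are not aware of a published minimax theory for subsampling in this model.

This paper gives such a theory when the error distributions are unknown but light-tailed (Assumption \ref{as2}). There are three findings. The first and third concern $n^{\alpha}\le r\le n^{1-\alpha}$.

First, normality decides whether the root-$r$ rate can be beaten. Under an explicit nonnormality condition, the minimax mean squared error (MSE) has order $1/(r\log n)$, and bounded covariates are allowed (Theorem \ref{th1}). For independent or elliptical covariates with nonzero slopes, the order $1/r$ is locally minimax exactly when some covariate is normal (Theorem \ref{th3}). Thus the dichotomy of Reiers{\o}l reappears as a dichotomy of rates, although the slope is identified in every model we consider.

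Second, near a normal model there is a transition at $\log r\asymp\sqrt{\log n}$. Below it selection improves the rate, and above it no scheme has a better rate than uniform subsampling. We determine the rate for all $\log^2n\le r\le n$, with and without use of the responses (Theorem \ref{th2}).

Third, for a single covariate with tails of type $\exp(-|x|^{\gamma})$, $\gamma>1$, and a slope bounded away from zero, we find the rate of covariate-based subsampling. It beats $1/r$ exactly when $\gamma<2$ (Theorem \ref{th4}).

Section 2 sets up the model and the subsampling problem. Sections 3, 4 and 5 each give an algorithm and its minimax properties. Section 6 discusses the scope of the results, and Appendix A contains all proofs.

\section{Linear Model with Measurement Errors}

This section describes the model, the competing schemes, and the sampling step shared by our algorithms.

\subsection{Model}

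The full data $\bZ_i=(\bW_i^T,y_i)^T$, $i=1,\ldots,n$, are independent copies of $\bZ=(\bW^T,y)^T$, where
\begin{equation}\label{model}
y=\bX^T\bbeta+\epsilon,\qquad \bW=\bX+\bU .
\end{equation}
The dimension $p$ of $\bX$ is fixed, and $\cH=E(\bX\bX^T)$. The \emph{tilt} of a random vector $\mathbf V$ at $\btheta$ is the law with density $e^{\btheta^T\mathbf V}/Ee^{\btheta^T\mathbf V}$ relative to the law of $\mathbf V$. We write $\Lambda_V(\btheta)=\log Ee^{\btheta^T\mathbf V}$. Fix $K\ge1$.

\begin{assumption}\label{as1}
$\bX$, $\bU$ and $\epsilon$ are mutually independent with mean zero. The covariance matrix $\Suu$ of $\bU$ is known and positive definite. Moreover, $\|\bbeta\|\le K$, $E\|\bX\|^8\le K$ and $\lambda_{\min}(\cH)\ge1/K$.
\end{assumption}

\begin{assumption}\label{as2}
All tilts of $\bU$ and of $\epsilon$ exist. Under each of them, $E\|\bU-E\bU\|^4\le K$ and $E|\epsilon-E\epsilon|^4\le K$.
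\end{assumption}

Assumption \ref{as1} gives the statistician the same knowledge of $\bU$ as in \cite{Ju2024}. Assumption \ref{as2} holds for normal errors, bounded errors and independent sums of the two. It bounds the second derivatives of $\Lambda_U$ and $\Lambda_\epsilon$, so both errors are sub-Gaussian. Let $\cP$ be the set of models satisfying the two assumptions.

Throughout, $\alpha\in(0,1/2]$ is fixed, $K$ is sufficiently large given the other fixed quantities, and $n$ is sufficiently large. The positive constants $c$ and $C$, and those implicit in $\asymp$, do not depend on $n$, $r$ or the particular member of a class of models.

\subsection{Subsampling schemes and minimax risk}\label{schemes}

A \emph{subsampling scheme} sees $\bW_1,\ldots,\bW_n$ and may use independent random numbers. It makes an almost surely finite sequence of queries. A query consists of an index $i$ and a Borel set $A$, both chosen from what has been seen so far. If $y_i\in A$, unit $i$ is \emph{retained} and $y_i$ is revealed. Otherwise the scheme learns only that $y_i\notin A$. A unit may be queried many times. The scheme has size $r$ if the expected number of retentions is at most $r$ under every model considered. It is \emph{covariate-based} if $A=\mathbb R$ in every query.

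Uniform sampling, leverage sampling, IBOSS and perturbation subsampling are covariate-based, with $r$ counting all repetitions. Poisson subsampling with any probabilities $\pi(\bW_i,y_i)$ fitted from retained units is a scheme, since we may take $A=\{y:\pi(\bW_i,y)\ge\xi_i\}$ with $\xi_i$ uniform on $[0,1]$. This includes A- and L-optimal probabilities normalized from a pilot. Statistics computed from all $n$ responses, such as an exact normalizing sum, are not available. Some restriction of this kind is needed to exclude the full data estimator.

For $\mathcal Q\subset\cP$, define
$$
\Ra(\mathcal Q)=\inf\ \sup_{P\in\mathcal Q}E_P\|\hat\bbeta-\bbeta\|^2,
$$
where the infimum is over all schemes of size $r$ and all estimators based on everything the scheme has seen. Define $\Rc(\mathcal Q)$ in the same way with covariate-based schemes only.

\subsection{Pilot estimation and tilted draws}

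Let $\Pi$ be the projection onto the ball of radius $K$. Since $\bg=E(\bW y)=\cH\bbeta$, the corrected estimator based on the first $m$ units is
\begin{equation}\label{pilot}
\bb=\Pi(\hat\cH_m^{-1}\hat\bg_m),\qquad
\hat\cH_m=\frac1m\sum_{i=1}^m\bW_i\bW_i^T-\Suu,\qquad
\hat\bg_m=\frac1m\sum_{i=1}^m\bW_iy_i .
\end{equation}
A generalized inverse is used when necessary. We show in the Appendix that $E\|\bb-\bbeta\|^4\le C/m^2$ on $\cP$. In particular, $\Ra(\cP)\le\Rc(\cP)\le C/r$.

Our algorithms call Algorithm \ref{alg1} repeatedly. If the data are exhausted before all draws are completed, the estimate is set to zero.

\begin{algorithm}[ht]
\caption{Tilted draw at $\btheta\in\mathbb R^{p+1}$}\label{alg1}
\begin{itemize}
\item {\bf 1. Scan:} Set $B=n^{\alpha/8}$. Starting from the first unused unit, retain unit $i$ with probability $\min\{1,e^{\btheta^T\bZ_i}/B\}$. Stop at the first retention.
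\item {\bf 2. Return:} Report the retained unit $\bZ^*$ and $L^*=\sum_{1\le j<\tau}1/j$, where $\tau$ is the number of units scanned.
\end{itemize}
\end{algorithm}

The draw is covariate-based when the last coordinate of $\btheta$ is zero. The statistic $L^*$ is the inverse binomial estimator of minus the logarithm of the retention probability \citep{DeGroot1959}.

\section{Residual-Tilted Subsampling for Nonnormal Covariates}

In this section, we select units with large pilot residuals in order to magnify the error of the pilot.

\subsection{Residual-tilted subsampling algorithm}

Put $\bv=\bbeta-\bb$. The pilot residual is $y-\bW^T\bb=\bX^T\bv+\epsilon-\bU^T\bb$. Tilting it at a large value $\Theta$ keeps $\bX$, $\bU$ and $\epsilon$ independent. The two errors change in an unknown way, while $\bX$ is tilted at $\Theta\bv$.

\begin{example}
Let $p=1$ and let $X$ be bounded. After the tilt, the covariance of $W$ and $y$ is $\beta\Lambda_X''(\Theta v)=\beta\cH+\beta E(X^3)\Theta v+O(\Theta^2v^2)$, whatever the error distributions. If $\beta E(X^3)\ne0$, comparing the covariances before and after the tilt measures $\Theta v$ instead of $v$. For normal $X$, the function $\Lambda_X''$ is constant and the comparison gives nothing.
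\end{example}

In general we use characteristic functions. For $\bz=(\bs^T,t)^T$, let $\varphi(\bs,t)=Ee^{\ii\bz^T\bZ}$ and
\begin{equation}\label{cross}
\Psi(\bz)=\frac{\varphi(\bs,t)}{\varphi(\bs,0)\varphi(\mathbf 0,t)}
=\frac{\varphi_X(\bs+t\bbeta)}{\varphi_X(\bs)\varphi_X(t\bbeta)} .
\end{equation}
Let $\mathbf M(\bs,t)=E(\bW e^{\ii\bz^T\bZ})/\varphi(\bs,t)$ and $\bmu(\bs)=E(\bX e^{\ii\bs^T\bX})/\varphi_X(\bs)$, and define
$$
\bq(\bz)=\mathbf M(\bs,t)-\mathbf M(\bs,0)-\mathbf M(\mathbf 0,t)=\bmu(\bs+t\bbeta)-\bmu(\bs)-\bmu(t\bbeta).
$$
Write $\langle\cdot\rangle$ for the average over the ball $\|\bz\|\le1/(5K^2)$. On this ball $|\varphi|>1/2$. In the empirical versions below, division by a value $x$ of an empirical characteristic function means multiplication by $\bar x/\max\{|x|^2,1/4\}$.

\begin{algorithm}[ht]
\caption{Residual-tilted subsampling}\label{alg2}
\begin{itemize}
\item {\bf 1. Pilot:} From the first $m=\lfloor r/2\rfloor$ units, compute $\bb$ and the empirical versions $\hat\Psi_0$ and $\hat\bq$ of $\Psi$ and $\bq$.
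\item {\bf 2. Subsample:} Set $\Theta=c\sqrt{\log n}$ with a small constant $c$. Make $m$ tilted draws at $\Theta(-\bb^T,1)^T$, and compute from them the empirical version $\hat\Psi_1$ of $\Psi$.
\item {\bf 3. Estimate:} Let $\hat\bv$ minimize $\langle|\hat\Psi_1/\hat\Psi_0-1-\Theta\bu^T\hat\bq|^2\rangle$ over $\bu\in\mathbb R^p$. Return $\Pi(\bb+\hat\bv)$.
\end{itemize}
\end{algorithm}

The cancellation in (\ref{cross}) is the classical identification argument for this model. The closest estimator is that of \cite{BenMoshe2021}, who compares derivatives of $\log\varphi$ at the origin and along the direction of the residual. We move in the same direction by a real tilt of growing size, which is carried out by the sampling.

\subsection{Minimax properties}

We measure nonnormality by the matrix $\bD=\mathrm{Re}\langle\bq\bar\bq^T\rangle$, which is zero for normal $\bX$. Let $\cP_\lambda=\{P\in\cP:\lambda_{\min}(\bD)\ge\lambda\}$.

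\begin{theorem}\label{th1}
Let $n^\alpha\le r\le n^{1-\alpha}$. For every fixed $\lambda>0$, Algorithm \ref{alg2} has MSE at most $C/(r\log n)$ on $\cP_\lambda$. For every sufficiently small fixed $\lambda>0$,
$$\Ra(\cP_\lambda)\asymp\frac1{r\log n}.$$
\end{theorem}

\begin{remark}
The gain does not require extreme covariates, and it holds even for binary ones. It comes from extreme errors, although their distributions are neither known nor estimated.
\end{remark}

\section{Interpolation Subsampling for Normal Covariates}

Fix a model $P_0$ in which $\bX$, $\bU$ and $\epsilon$ are nondegenerate normal and $\bbeta\ne\mathbf 0$. The first simulation design of \cite{Ju2024} is an example. Let $\mathcal N_n$ consist of the models in $\cP$ for which $\Lambda_X(\btheta)\le K\|\btheta\|^2$ for all $\btheta$, and the law of $\bW$ is within $n^{-\alpha}$ in total variation of its law under $P_0$.

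\subsection{Interpolation subsampling algorithm}

If $\bW$ is exactly normal, then so are $\bX$ and $\bU$, by the theorem of \cite{Cramer1936}. That theorem is only weakly stable; see \cite{Linnik1977} and \cite{Bobkov2016} for the results of Sapogov and later refinements. The classical argument shows that on $\mathcal N_n$ the function $\Lambda_X$ is analytic on a complex ball of radius of order $\sqrt{\log n}$. We therefore treat the estimation of $\bg$ as numerical differentiation of an analytic function.

For an integer $d\ge1$ and $k=1,\ldots,2d$, put
$$
t_k=\frac{(2k-1)\pi}{2d},\qquad x_k=\sin t_k,\qquad w_k=\frac{(-1)^{k+1}}{4d\sin^2(t_k/2)} .
$$
The interpolation formula of M.~Riesz \citep[Chapter X]{Zygmund1959}, applied to $f(\sin t)$, gives for every polynomial $f$ of degree at most $d$
\begin{equation}\label{riesz}
\sum_kw_kf(x_k)=f'(0),\qquad\text{and}\qquad\sum_k|w_k|=d .
\end{equation}
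Below, $\be_j$ is the $j$th unit vector.

\begin{algorithm}[ht]
\caption{Interpolation subsampling}\label{alg3}
\begin{itemize}
\item Set $m=\lfloor r/(2p)\rfloor$, $d=\lceil\log_2r\rceil$ and $\Theta=c\sqrt{\log n}$ with a small constant $c$. Use either Step 1a or Step 1b.
\item {\bf 1a. Covariate-based version:} For each $j$ and $k$, make $\lceil m|w_k|/d\rceil$ tilted draws at $\Theta(x_k\be_j^T,0)^T$. Let $\bar y_{jk}$ be their mean response, and put $\hat g_j=\Theta^{-1}\sum_kw_k\bar y_{jk}$.
\item {\bf 1b. Response-dependent version:} For each $j$, $k$ and $l$, make $\lceil m|w_kw_l|/d^2\rceil$ tilted draws at $\Theta(x_k\be_j^T,x_l)^T$. Let $\bar L_{jkl}$ be their mean value of $L^*$, and put $\hat g_j=-\Theta^{-2}\sum_{k,l}w_kw_l\bar L_{jkl}$.
\item {\bf 2. Estimate:} Return $\Pi(\hat\cH_n^{-1}\hat\bg)$.
\end{itemize}
\end{algorithm}

\subsection{Minimax properties}

\begin{theorem}\label{th2}
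Let $\log^2n\le r\le n$ and $\omega_n=\min\{1,\log r/\sqrt{\log n}\}$.

(i) We have
$$\Rc(\mathcal N_n)\asymp\frac{\omega_n^2}{r},\qquad \Ra(\mathcal N_n)\asymp\frac{\omega_n^4}{r}.$$
These rates are attained by the two versions of Algorithm \ref{alg3} when $r\le\exp(\sqrt{\log n})$, and by (\ref{pilot}) with $m=r$ otherwise.

(ii) Let $\mathcal N_n'$ be the part of $\mathcal N_n$ in which $\bU$ is normal. If also $r\le n^{\alpha/2}$, then $\Rc(\mathcal N_n')\le C/(r\log n)$ and $\Ra(\mathcal N_n')\le C/(r\log^2n)$.
\end{theorem}

\begin{remark}
Once $r\ge\exp(\sqrt{\log n})$, which is smaller than any power of $n$, no scheme improves on the root-$r$ rate of \cite{Ju2024} uniformly over $\mathcal N_n$. In particular, no correction of IBOSS can do so. Part (ii) locates the cause in the unknown shape of the error distribution. The lower bound uses an alternative whose law of $\bW$ is within $n^{-2}$ of normal, so a normality test on all $n$ covariates cannot remove the difficulty.
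\end{remark}

The lower bound needs only one normal component. Combining it with Theorem \ref{th1} gives a characterization. For a slope $\bbeta_0$ and a covariate law $G_0$, let $\mathcal V_\eta$ consist of the models in $\cP$ with $\|\bbeta-\bbeta_0\|\le\eta$ and with the law of $\bX$ within $\eta$ of $G_0$ in total variation.

\begin{theorem}\label{th3}
Let $n^\alpha\le r\le n^{1-\alpha}$. Let $G_0$ have mean zero, a nonsingular covariance matrix and eight finite moments. Suppose that either (a) $G_0$ has independent coordinates and all entries of $\bbeta_0$ are nonzero, or (b) $G_0$ is elliptical and $\bbeta_0\ne\mathbf 0$.

(i) If some coordinate of $G_0$ is normal, then $\Ra(\mathcal V_\eta)\asymp1/r$ for every fixed $\eta>0$.

(ii) Otherwise, $\Ra(\mathcal V_\eta)\le C/(r\log n)$ for some fixed $\eta>0$.
\end{theorem}

\begin{remark}
For $p=1$, condition (a) only asks that $\beta_0\neq0$. The normal law is then the only covariate law with eight moments at which the root-$r$ rate is locally minimax.
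\end{remark}

\section{Covariate-Based Subsampling for Weibull-Type Tails}

Algorithm \ref{alg2} screens the responses, which is not possible when they are expensive to measure. We now study how the covariate-based rate depends on the tail of the covariate. In this section $p=1$.

\subsection{Variance-corrected subsampling algorithm}

For $\gamma>1$ and $\gamma'=\gamma/(\gamma-1)$, let $\mathcal W_\gamma$ consist of the models in $\cP$ with $|\beta|\ge1/K$ and
$$K^{-1}|\theta|^{\gamma'}-K\le\Lambda_X(\theta)\le K|\theta|^{\gamma'}+K\qquad\text{for all }\theta\in\mathbb R .$$
This includes the density proportional to $\exp(-|x|^\gamma)$.

Tilting $W$ at $\Theta$ gives the residual $y-\beta W$ the unknown mean $-\beta\Lambda_U'(\Theta)$. Its variance at the tilt $\theta$ is $E\epsilon^2+\beta^2\Lambda_U''(\theta)$. Hence the selection bias can be recovered by integrating residual variances over $\theta\in[0,\Theta]$.

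\begin{algorithm}[ht]
\caption{Variance-corrected subsampling}\label{alg4}
\begin{itemize}
\item {\bf 1. Pilot:} Compute $b$ from the first $m=\lfloor r/5\rfloor$ units. Set $\Theta=c(\log n)^{1/\gamma'}$ with a small constant $c$.
\item {\bf 2. Subsample:} For $i=1,\ldots,m$, choose $\theta_i$ uniformly from $[0,\Theta]$. Make four tilted draws, at $(\theta_i,0)$, $(\theta_i,0)$, $(\Theta,0)$ and $(0,0)$. Denote their responses by $y_{ij}$ and their residuals $y-bW$ by $R_{ij}$, $j=1,\ldots,4$.
\item {\bf 3. Estimate:} Return $\Pi(b+\hat F/\hat G)$, or $b$ if $\hat G=0$, where
$$\hat F=\frac1m\sum_{i=1}^m\Big\{\frac{(R_{i1}-R_{i2})^2}2+\frac{bR_{i3}}\Theta-R_{i4}^2\Big\}+b^2\Suu,\qquad\hat G=\frac1{m\Theta}\sum_{i=1}^my_{i3}.$$
\end{itemize}
\end{algorithm}

\subsection{Minimax properties}

\begin{theorem}\label{th4}
Let $p=1$, $\gamma>1$ and $n^\alpha\le r\le n^{1-\alpha}$. Then
$$
\Rc(\mathcal W_\gamma)\asymp
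\begin{cases}
r^{-1}(\log n)^{2-4/\gamma},&1<\gamma<2,\\
r^{-1},&\gamma\ge2.
\end{cases}
$$
The first rate is attained by Algorithm \ref{alg4}, and the second by (\ref{pilot}) with $m=r$.
\end{theorem}

\begin{remark}
For clean data, least squares on the $r$ most extreme covariates has variance of order $r^{-1}(\log n)^{-2/\gamma}$. Measurement errors therefore slow the rate for every $\gamma>1$. They remove part of the gain when the tails are heavier than normal, and all of it otherwise.
\end{remark}

\section{Conclusion and discussion}

A known error covariance matrix is enough to correct a random sample, but it says little about the errors of extreme observations. Under our assumptions, the missing information can be recovered from nonnormal covariates. Near a normal model, it can be recovered only from the approximate normality of the observed covariates, and this improves the rate only when $\log r=o(\sqrt{\log n})$.

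The results concern rates. The gains are logarithmic, the constants are not optimized, and we make no claim about performance at a particular sample size. Outside the two families in Theorem \ref{th3}, positive definiteness of $\bD$ is proved only to be sufficient for a gain. Exact constants, a multivariate form of Theorem \ref{th4}, and errors with heavier tails are left for future work.

\appendix
\section{Proofs}

We begin with a bound for the corrected estimator. For any $\hat\cH$ and $\hat\bg$,
\begin{equation}\label{plug}
\|\Pi(\hat\cH^{-1}\hat\bg)-\bbeta\|\le C(\|\hat\bg-\bg\|+\|\hat\cH-\cH\|).
\end{equation}
If $\|\hat\cH-\cH\|\le1/(2K)$, this follows from $\|\hat\cH^{-1}\|\le2K$. Otherwise it holds because the left side is at most $2K$. The entries of $\bW\bW^T$ and $\bW y$ have bounded fourth moments, so (\ref{plug}) gives $E\|\bb-\bbeta\|^4\le C/m^2$.

\begin{lemma}[Two-point bound]\label{two}
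Let $P_0,P_1\in\mathcal Q$ have slopes $\bbeta_0,\bbeta_1$, densities $p_0,p_1$ for $\bZ$, and densities $p_{0,W},p_{1,W}$ for $\bW$. Suppose that a function $S(\bZ)$ satisfies $|S|\le1/8$ and
$$\|p_1-p_0(1+S)\|_1\le\frac1{12n},\qquad\|p_{1,W}-p_{0,W}\|_1\le\frac1{12n}.$$
Let $\eta^2=10^{-3}/r$.

(i) If $E_0(S^2\mid\bW)\le\eta^2$ almost surely, then $\Rc(\mathcal Q)\ge\|\bbeta_1-\bbeta_0\|^2/16$.

(ii) If $|S|\le\eta$, then $\Ra(\mathcal Q)\ge\|\bbeta_1-\bbeta_0\|^2/16$.
\end{lemma}

\begin{proof}
Put $\tilde S=S-E_0(S\mid\bW)$, and let $\tilde P$ have density $\tilde p=p_0(1+\tilde S)$. Integrating out $y$ shows that $E_0|E_0(S\mid\bW)|\le1/(6n)$, so $\|p_1-\tilde p\|_1\le1/(4n)$. The full data laws under $P_1$ and $\tilde P$ are therefore within $1/8$ in total variation.

The covariates have the same law under $P_0$ and $\tilde P$. Condition on them and on the random numbers of the scheme. Given the past answers, the unrevealed responses are independent. Each follows its conditional law restricted to the set not yet excluded for that unit. By the chain rule, the Kullback--Leibler divergence of the whole record, from $P_0$ to $\tilde P$, is the expected sum of the conditional divergences of the answers. A query about a revealed response contributes zero. For the other queries we use $E_0\log(1/\ell)\le E_0\{(\ell-1)^2/\ell\}$, valid for any positive likelihood ratio $\ell$.

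In case (i), each query contributes at most $4\eta^2/3$, and the total is at most $4r\eta^2/3$.

In case (ii), $|\tilde S|\le2\eta\le1/4$. The ratio $\ell$ of the two restricted laws of the queried response thus satisfies $|\ell-1|\le6\eta$ and $\ell\ge3/5$. Let $\pi$ be the conditional probability of retention under $P_0$. The likelihood ratio of the answer is $\ell$ on $A$, and is the conditional mean $\bar\ell$ of $\ell$ on the complement of $A$. Since $\ell$ has mean one, $(1-\pi)|\bar\ell-1|\le6\eta\pi$. Also $|\bar\ell-1|\le6\eta$. The query contributes at most
$$\tfrac53\{36\eta^2\pi+(1-\pi)(\bar\ell-1)^2\}\le120\eta^2\pi .$$
The expected sum of the values $\pi$ is the expected number of retentions. The total is at most $120r\eta^2$.

By Pinsker's inequality, the records under $P_0$ and $\tilde P$ are within $1/4$ in total variation in both cases. Those under $P_0$ and $P_1$ are then within $1/2$. Under one of these two models, any estimator errs by at least $\|\bbeta_1-\bbeta_0\|/2$ with probability at least $1/4$.
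\end{proof}

\begin{lemma}[Tilted draws]\label{draw}
Let $\nu=\lceil40/\alpha\rceil$, and let $\xi$ have mean zero and $Ee^{(\nu+1)\xi}\le n$. Then $Ee^\xi\ge1$ and $E(e^{\xi+1}-B)_+\le Cn^{-4}$. If $\xi=\btheta^T\bZ$ and Algorithm \ref{alg1} is run on an infinite data sequence, then:

(i) the retention probability is at least $1/(2B)$, and the law of $\bZ^*$ is within $Cn^{-4}$ in total variation of the tilt of $\bZ$ at $\btheta$;

(ii) $EL^*=\log B-\Lambda_Z(\btheta)+O(n^{-4})$ and $\mathrm{Var}(L^*)\le C$.
\end{lemma}

\begin{proof}
The first two claims follow from Jensen's inequality, $(x-B)_+\le x^{\nu+1}/B^\nu$ and $B^\nu\ge n^5$. The retention probability is $\pi=E\min(e^\xi,B)/B$, and $\bZ^*$ has density proportional to $\min(e^\xi,B)$ relative to $\bZ$. This gives (i).

Next, $EL^*=\sum_{j\ge1}(1-\pi)^j/j=-\log\pi$. We can write $\tau=\lceil\zeta/a\rceil$, where $\zeta$ is standard exponential and $a=-\log(1-\pi)$. Then $L^*$ is within $2$ of $(\log\zeta-\log a)_+$, whose variance is at most $\mathrm{Var}(\log\zeta)$.
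\end{proof}

Suppose $r\le n^{1-\alpha}$. If every retention probability is at least $1/(2B)$, then $r$ draws exhaust the data with probability at most $r\exp\{-\lfloor n^\alpha\rfloor/(2B)\}=O(n^{-3})$. Our estimators are bounded. When Lemma \ref{draw} applies, we may therefore treat the draws as conditionally independent given their tilts, and each $\bZ^*$ as exactly tilted. This changes the MSE by $O(n^{-3})$.

\begin{lemma}[Nonnormality]\label{rank}
Suppose that the law of $\bX$ and the slope $\bbeta$ satisfy (a) or (b) of Theorem \ref{th3}, and that no coordinate of $\bX$ is normal. Then $\bD$ is positive definite.
\end{lemma}

\begin{proof}
Suppose $\bu^T\bD\bu=0$ with $\bu\ne\mathbf 0$. Then $\bu^T\bq$ vanishes on the ball. Since $\bmu=-\ii\nabla\log\varphi_X$, differentiation in $t$ at zero shows that $\bu^T\nabla^2\log\varphi_X(\bs)\bbeta$ is constant near $\bs=\mathbf 0$.

Under (a), this function is $\sum_ju_j\beta_j(\log\varphi_{X_j})''(s_j)$. So $\log\varphi_{X_j}$ is quadratic near zero whenever $u_j\ne0$. Under (b), we may assume $p\ge2$ and write $\log\varphi_X(\bs)=\chi(\bs^T\cH\bs)$. The function becomes
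$$2\chi'\,\bu^T\cH\bbeta+4\chi''\,(\bu^T\cH\bs)(\bbeta^T\cH\bs).$$
On each small ellipsoid $\bs^T\cH\bs=\text{const}$, the last product takes both zero and nonzero values. Hence $\chi''=0$ near zero. In both cases some coordinate has all the moments of a normal law and is therefore normal, a contradiction.
\end{proof}

\begin{lemma}[A hidden alternative]\label{hidden}
Let $P_0$ be a fixed model with nondegenerate normal $\bU$ and $\epsilon$. Suppose that $X_1$ is normal, is independent of the other coordinates of $\bX$, and has a nonzero slope. Let $\log^2n\le r\le n$ and $k\in\{1,2\}$. There is $P_1\in\cP$ with $\|\bbeta_1-\bbeta_0\|\asymp\omega_n^k/\sqrt r$ that satisfies the conditions of Lemma \ref{two}(i) if $k=1$, and of Lemma \ref{two}(ii) if $k=2$. Moreover, $\|p_{1,W}-p_{0,W}\|_1\le n^{-2}$. Among the coordinates of $\bX$, only $X_1$ is changed. Its law changes by $o(1)$ in total variation and satisfies $\Lambda_{X_1}(\theta)\le\mathrm{Var}_0(X_1)\theta^2$.
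\end{lemma}

\begin{proof}
\emph{Step 1: reduction to one covariate.}
Write $U_1=U^\circ+\mathbf a^T\bU_{-1}$, with $U^\circ$ normal and independent of the remaining errors $\bU_{-1}$. Let $b_0$ be the slope of $X_1$, and put $W^\circ=X_1+U^\circ$ and $y^\circ=b_0X_1+\epsilon$. We change only $b_0$ and the laws of $X_1$, $U^\circ$ and $\epsilon$. Under both models, $\bZ$ is the same function of $(W^\circ,y^\circ)$ and the independent pair $(\bX_{-1},\bU_{-1})$.

If the likelihood ratio of $(W^\circ,y^\circ)$ is $1+S^\circ$, then that of $\bZ$ is $1+S$ with $S=E_0(S^\circ\mid\bZ)$. By Jensen's inequality, uniform bounds on $|S^\circ|$ and on $E_0\{(S^\circ)^2\mid W^\circ\}$ pass to $|S|$ and $E_0(S^2\mid\bW)$. Let $v_x$, $v_u$ and $\sigma^2$ be the variances of $X_1$, $U^\circ$ and $\epsilon$ under $P_0$, and let $\Gamma$ be the covariance matrix of $(W^\circ,y^\circ)$.

\emph{Step 2: construction.}
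For small constants $0<c_1\le1$ and $0<c_2\le c_1^2/2$, put
$$\omega=c_1\omega_n,\qquad a=\frac{c_2\omega^{k-2}}{\sqrt r},\qquad\delta=a\omega^2,\qquad J=\Big\lceil\frac{16\log n}{\log r}\Big\rceil,\qquad\psi(z)=a(1-\cos\omega z).$$
Define the new laws of $X_1$ and $U^\circ$ by the moment generating functions
\begin{equation}\label{mgf}
M_X(z)=e^{(v_x+\delta)z^2/2}\sum_{j=0}^{J-1}\{-\psi(z)\}^j,\qquad
M_U(z)=e^{(v_u-\delta)z^2/2}\{1+\psi(z)\}.
\end{equation}
Step 3 shows that these are probability laws. Both are symmetric. Since $\psi''(0)=\delta$, the variance of $U^\circ$ is still $v_u$, so $\Suu$ is unchanged.

Take the new slope $b_1=b_0v_x/(v_x+\delta)$, so that $|b_1-b_0|\asymp\omega_n^k/\sqrt r$. Take $\epsilon$ normal with variance $\sigma^2+b_0^2v_x\delta/(v_x+\delta)$. With these choices the normal factors reproduce $\Gamma$ exactly, and $(W^\circ,y^\circ)$ has moment generating function
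\begin{equation}\label{joint}
e^{\bz^T\Gamma\bz/2}\{1+\psi(z_1)\}\sum_{j=0}^{J-1}\{-\psi(z_1+b_1z_2)\}^j .
\end{equation}
In particular, that of $W^\circ$ is $e^{(v_x+v_u)z^2/2}[1-\{-\psi(z)\}^J]$.

\emph{Step 3: densities.}
Let $\phi_\Sigma$ be the $N(\mathbf 0,\Sigma)$ density. For real $\bu$, the function $e^{\bz^T\Sigma\bz/2+\ii\bu^T\bz}$ is the integral of $e^{\bz^T\mathbf x}$ against
\begin{equation}\label{shift}
\phi_\Sigma(\mathbf x)\exp(\ii\bu^T\Sigma^{-1}\mathbf x+\bu^T\Sigma^{-1}\bu/2).
\end{equation}
A product of $j$ factors $\psi$ is an even trigonometric sum with frequencies of size $O(j\omega)$ and absolute coefficients adding up to at most $(2a)^j$. By (\ref{shift}), such a term in (\ref{mgf}) or (\ref{joint}) corresponds to the normal density times a real function bounded by
$$T_j=(2a)^je^{C_1j^2\omega^2},$$
where $C_1$ depends only on $P_0$.

Since $r\ge\log^2n$, we have $\omega_n\ge r^{-1/4}$, and hence $2a\le c_1r^{-1/4}\le\omega$. Also $J\omega^2\le17c_1^2\log r$. Choose $c_1$ with $34C_1c_1^2\le1/8$. Then $2ae^{2C_1J\omega^2}\le r^{-1/8}\le1/2$. Using $j^2-4\le2J(j-2)$ for $2\le j\le J$, we obtain
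\begin{equation}\label{Tj}
T_1\le Ca,\qquad\sum_{j=2}^JT_j\le Ca^2,\qquad T_J\le r^{-J/8}\le n^{-2}.
\end{equation}
Thus (\ref{mgf}) defines densities that are uniformly within a factor $1+O(a)$ of normal densities. They are positive, and they integrate to one because $\psi(0)=0$. Every tilt of the new $\bU$ has a density within a factor $2$ of a shifted normal density, so Assumption \ref{as2} holds for large $K$. For real $z$ we have $0\le\psi(z)\le1$, so $M_X(z)\le e^{v_xz^2}$. The bound on $T_J$ gives the claim about $\bW$.

\emph{Step 4: the likelihood ratio.}
By (\ref{joint}) and (\ref{Tj}), $|S^\circ|\le Ca$ everywhere. For $k=2$ this is $Cc_2/\sqrt r$, as required when $c_2$ is small.

For $k=1$, the first order term of (\ref{joint}) is $a\{\cos\omega(z_1+b_1z_2)-\cos\omega z_1\}$. By (\ref{shift}), it contributes to $S^\circ$ a difference of two cosines. Their amplitudes are $a\{1+O(\omega^2)\}$, and their arguments differ by $\omega b_1\zeta$, where $\zeta$ is the second coordinate of $\Gamma^{-1}(W^\circ,y^\circ)^T$. The remaining terms are $O(a^2)=O(a\omega)$. Hence $|S^\circ|\le Ca\omega(1+|\zeta|)$. Under $P_0$, $\zeta$ is normal and independent of $W^\circ$. It follows that $E_0\{(S^\circ)^2\mid W^\circ\}\le Ca^2\omega^2=Cc_2^2/r$, which completes the proof.
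\end{proof}

\subsection*{Proof of Theorem \ref{th1}}
\begin{proof}
\emph{Upper bound.}
Put $\Delta=n^{-4}+B\Theta^2\|\bv\|^2$. Since $r\ge n^\alpha$,
\begin{equation}\label{Delta}
E\Delta^2\le Cn^{\alpha/4}r^{-2}\log^2n=o\{1/(r\log n)\}.
\end{equation}
We may therefore restrict attention to pilots for which $\Delta$ is below a small constant. Condition on such a pilot.

Let $\xi=\Theta(\epsilon-\bU^T\bb)$ and $\chi=\Theta\bX^T\bv$. These are independent, and $\xi$ satisfies the condition of Lemma \ref{draw} when $c$ is small. The difference $|\min(e^{\xi+\chi},B)-e^\xi(1+\chi)|$ is at most $(e^{\xi+1}-B)_++\chi^2e^\xi$ if $|\chi|\le1$, and at most $\chi^2(B+2e^\xi)$ otherwise. Hence
$$E|\min(e^{\xi+\chi},B)-e^\xi(1+\chi)|\le C\Delta\,Ee^\xi .$$
Since $E\{e^\xi(1+\chi)\}=Ee^\xi\ge1$, the retention probability is at least $1/(2B)$. The same bound shows that a retained unit has characteristic function
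\begin{equation}\label{phi1}
\varphi_1(\bs,t)=\varphi_X(\bs+t\bbeta)\{1+\Theta\bv^T\bmu(\bs+t\bbeta)\}\tilde\varphi_U(\bs)\tilde\varphi_\epsilon(t)+O(\Delta).
\end{equation}
Here $\tilde\varphi_U$ and $\tilde\varphi_\epsilon$ belong to the tilts of $\bU$ at $-\Theta\bb$ and of $\epsilon$ at $\Theta$.

Any random variable $Y$ satisfies $|Ee^{\ii Y}|\ge1-\mathrm{Var}(Y)/2$. By Assumptions \ref{as1} and \ref{as2}, the three characteristic functions on the right of (\ref{phi1}) have modulus at least $0.9$ on the ball $\|\bz\|\le1/(5K^2)$. So $\bmu$ is bounded at the points used, and $|\varphi_1|\ge1/2$. Let $\Psi_1$ be the ratio (\ref{cross}) formed from $\varphi_1$. The factors $\tilde\varphi_U$ and $\tilde\varphi_\epsilon$ cancel. As $\Theta^2\|\bv\|^2\le\Delta$, uniformly on the ball,
\begin{equation}\label{lin}
\Psi_1/\Psi=1+\Theta\bv^T\bq+O(\Delta).
\end{equation}

The modified reciprocal is bounded and Lipschitz. Therefore, uniformly in $\bz$, the mean of $|\hat\Psi_1/\hat\Psi_0-\Psi_1/\Psi|^2$ over the event considered is at most $C/r$, and $E\|\hat\bq-\bq\|^4\le C/r^2$. Outside an event of probability $O(r^{-2})$, we have $\langle\|\hat\bq-\bq\|^2\rangle\le\lambda/4$, and then $\langle|\bu^T\hat\bq|^2\rangle\ge\lambda\|\bu\|^2/4$ for all $\bu$. Least squares is an orthogonal projection, so
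$$
\frac\lambda4\Theta^2\|\hat\bv-\bv\|^2\le\langle|\hat\Psi_1/\hat\Psi_0-1-\Theta\bv^T\hat\bq|^2\rangle .
$$
By (\ref{Delta}), (\ref{lin}) and the Cauchy--Schwarz inequality, the right side has mean at most $C(r^{-1}+E\Delta^2+\Theta^2r^{-2})\le C/r$ over the event considered. Division by $\Theta^2$ gives the bound.

\emph{Lower bound.}
Let $\bX$ be uniform on $\{-1,1\}^p$, let $\bU$ be normal, and let $\epsilon\sim N(0,1)$. Take $\bbeta_0=(1,\ldots,1)^T$ and $\bbeta_1=\bbeta_0+\delta\be_1$, with $\delta=c/\sqrt{r\log n}$. By Lemma \ref{rank} and continuity, both models lie in $\cP_\lambda$ for small $\lambda$. With $\epsilon=y-\bX^T\bbeta_0$, put
$$S=E_0\big[(e^{\delta X_1\epsilon-\delta^2/2}-1)I(|\epsilon|\le3\sqrt{\log n})\mid\bZ\big].$$
Then $|S|\le Cc/\sqrt r$ and $\|p_1-p_0(1+S)\|_1=O(n^{-4})$. The laws of $\bW$ agree, so Lemma \ref{two}(ii) applies for small $c$.
\end{proof}

\subsection*{Proof of Theorem \ref{th2}}
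\begin{proof}
\emph{Lower bounds.}
After a fixed linear change of coordinates, $\bX$ has independent coordinates under $P_0$ and the first slope is nonzero. The alternatives of Lemma \ref{hidden}, transformed back, lie in $\mathcal N_n$. Lemma \ref{two} gives both lower bounds.

\emph{Analyticity.}
Let $\Sigma_0$ be the covariance matrix of $\bW$ under $P_0$, and let $\rho=8(1+K)\Theta$. For $P\in\mathcal N_n$ and $\bz\in\mathbb C^p$ with $\|\bz\|\le\rho$, the Cauchy--Schwarz inequality and the sub-Gaussian bounds give
\begin{equation}\label{zero}
\big|e^{-\bz^T\Sigma_0\bz/2}Ee^{\bz^T\bW}-1\big|\le2n^{-\alpha/2}e^{C\rho^2}\le n^{-\alpha/3}
\end{equation}
when $c$ is small. Thus the factor $Ee^{\bz^T\bX}$ has no zero on this ball. So $\Lambda_X$ is analytic there, with $\mathrm{Re}\,\Lambda_X\le K\rho^2$.

The Borel--Carath\'eodory inequality states that an analytic function on a disk, with value zero at the center and real part at most $M$, has modulus at most $2M$ on the concentric disk of half the radius. Applying it on complex lines through the origin gives $|\Lambda_X|\le2K\rho^2$ for $\|\bz\|\le\rho/2$. Consequently,
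$$G_j(s,t)=\Theta^{-2}\Lambda_X(\Theta s\be_j+\Theta t\bbeta)$$
is analytic and bounded by $C$ for complex $|s|,|t|\le2$, and $\partial_s\partial_tG_j(0,0)=g_j$. By Cauchy's estimates, its coefficient of $s^kt^l$ is at most $C2^{-k-l}$ in modulus. Truncating at degree $d$ in each variable and using (\ref{riesz}), we obtain
\begin{equation}\label{bias}
\Big|\sum_kw_k\partial_tG_j(x_k,0)-g_j\Big|\le Cd2^{-d},\qquad
\Big|\sum_{k,l}w_kw_lG_j(x_k,x_l)-g_j\Big|\le Cd^22^{-d}.
\end{equation}

\emph{Upper bounds in (i).}
Only $r\le\exp(\sqrt{\log n})$ needs proof. In this range $d/\Theta\asymp\omega_n$. Algorithm \ref{alg3} makes at most $p(m+4d^2)\le r$ draws, and Lemma \ref{draw} applies to all of them when $c$ is small.

In Step 1a, a tilted response has mean $\Theta\partial_tG_j(x_k,0)$ and variance $\partial_t^2G_j(x_k,0)+E\epsilon^2\le C$. Hence
$$\mathrm{Var}(\hat g_j)\le\frac C{\Theta^2}\sum_k\frac{w_k^2}{m|w_k|/d}=\frac{Cd^2}{m\Theta^2}.$$
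In Step 1b, Lemma \ref{draw}(ii) gives
$$-E\bar L_{jkl}=\Theta^2G_j(x_k,x_l)+\Lambda_U(\Theta x_k\be_j)+\Lambda_\epsilon(\Theta x_l)-\log B+O(n^{-4}).$$
The second, third and fourth terms drop out of $\hat g_j$, because $\sum_kw_k=0$. The same variance calculation gives $\mathrm{Var}(\hat g_j)\le Cd^4/(m\Theta^4)$.

Since $2^{-d}\le1/r$ and $r\ge\log^2n$, the squared biases in (\ref{bias}) are at most a constant times these variance bounds. Finally, $E\|\hat\cH_n-\cH\|^2\le C/n$ is negligible, and (\ref{plug}) proves (i).

\emph{Part (ii).}
If $\bU$ is normal, (\ref{zero}) shows that $G_j$ is a quadratic polynomial plus an analytic function of size $O(n^{-\alpha/3})$. Run Algorithm \ref{alg3} with $d=2$. The biases are then $O(n^{-\alpha/3})$, and their squares are negligible for $r\le n^{\alpha/2}$. The variance bounds above give the result.
\end{proof}

\subsection*{Proof of Theorem \ref{th3}}
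\begin{proof}
For (i), let $P_0$ have slope $\bbeta_0$, covariate law $G_0$ and normal errors. Under (a), Lemma \ref{hidden} applies after relabeling. Under (b), one normal marginal forces $G_0$ to be normal, and the lemma applies after a linear change of coordinates. Its alternative with $k=2$ lies in $\mathcal V_\eta$ for large $n$, and $\omega_n=1$. Lemma \ref{two}(ii) gives the lower bound, and (\ref{pilot}) gives the upper bound.

For (ii), Lemma \ref{rank} shows that $\bD$ is positive definite at $(\bbeta_0,G_0)$. On $\mathcal V_\eta$, the functions $\varphi_X(\bs)$ and $E(\bX e^{\ii\bs^T\bX})$ are uniformly Lipschitz and differ from those of $G_0$ by $O(\sqrt\eta)$. Hence $\mathcal V_\eta\subset\cP_\lambda$ for small $\eta$ and $\lambda$, and Theorem \ref{th1} applies.
\end{proof}

\subsection*{Proof of Theorem \ref{th4}}
\begin{proof}
Put $\kappa=(\log n)^{(2/\gamma-1)_+}$. The claimed rate is $1/(r\kappa^2)$.

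\emph{Upper bound.}
Only $\gamma<2$ needs proof. Then $\gamma'>2$, and Lemma \ref{draw} applies to all draws when $c$ is small. Given the pilot, with $v=\beta-b$, the residual at the tilt $\theta$ has mean $v\Lambda_X'(\theta)-b\Lambda_U'(\theta)$ and variance $v^2\Lambda_X''(\theta)+b^2\Lambda_U''(\theta)+E\epsilon^2$. After averaging over $\theta_i$, the terms involving $U$ and $\epsilon$ cancel. The conditional means of $\hat F$ and $\hat G$ are
$$F=vG-v^2\cH,\qquad G=\beta\Lambda_X'(\Theta)/\Theta .$$
By convexity, $|G|\ge\Lambda_X(\Theta)/(K\Theta^2)\ge c\kappa$.

For $0\le\theta\le\Theta$, the tilted mean of $e^{|X|}$ is at most $e^{\Lambda_X(\theta+1)}+e^{\Lambda_X(\theta-1)}\le n^C$. So the tilted mean of $X^4$ is $O(\log^4n)$. By Assumption \ref{as2}, each summand of $\hat F$ has conditional variance at most $C(1+v^4\log^4n)$. Thus
$$E(\hat F-F)^2\le C/r,\qquad E(\hat G-G)^4\le Cr^{-2}\log^4n .$$
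The event $|\hat G-G|>|G|/2$ has probability $o\{1/(r\kappa^2)\}$. Outside it,
$$|\hat F/\hat G-v|\le\frac2{|G|}\big(|\hat F-F|+v^2\cH+|v||\hat G-G|\big).$$
The right side has second moment at most $C/(r\kappa^2)$.

\emph{Lower bound, Step 1: the reference model.}
Rescale so that $\Suu=1$. Under $P_0$, let $\beta=1$, let $U$ and $\epsilon$ have the standard normal density $\phi$, and let $X$ have density $f\propto e^{-V}$, where $V(x)=(1+x^2)^{\gamma/2}$. This model lies in $\mathcal W_\gamma$ for large $K$, and $V''(x)\asymp(1+|x|)^{\gamma-2}$. The function $V$ is analytic on $|\mathrm{Im}\,z|\le1/2$, with the same upper bound on $|V''|$. Taylor's formula gives
\begin{equation}\label{strip}
|f(x+\ii t)|\le f(x)\exp\{C(1+|x|)^{\gamma-2}\},\qquad|t|\le1/2 .
\end{equation}
Set
$$J=\lceil8/\alpha\rceil,\quad\eta=\frac1{2J},\quad T=(8\log n)^{1/\gamma},\quad T'=T+3\sqrt{\log n},\quad u_*=V'(T').$$

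\emph{Step 2: the perturbation.}
The function $H=(V')^{-1}$ is odd and $C\kappa$-Lipschitz on $[-u_*,u_*]$. Extend it by reflection to an odd function of period $4u_*$. We use Jackson's theorem \citep[Chapter 7]{DeVore1993} in the following form. Convolution with a suitable even probability kernel maps an $L$-Lipschitz function of period $4u_*$ to a trigonometric polynomial of degree at most $N$, with uniform error at most $CLu_*/N$.

Taking $N=\lfloor2\eta u_*/\pi\rfloor$ gives an odd trigonometric polynomial $h$ with frequencies at most $\eta$, such that $|h-H|\le C\kappa$, $|h'|\le C\kappa$ and $|h|\le T'$. Define
$$k(u)=\int_0^u\{h(x)-\eta^{-1}h'(0)\sin\eta x\}\,dx=\sum_la_l\cos(\lambda_lu),\qquad0\le\lambda_l\le\eta .$$
Then $k(0)=k'(0)=k''(0)=0$. There are $O(u_*)$ terms, and $\sum_l|a_l|\le C(T'u_*^2+\kappa)\le(\log n)^C$. Moreover,
\begin{equation}\label{kb}
|k'(u)-H(u)|\le C\kappa\quad(|u|\le u_*),\qquad|k''(z)|\le C\kappa e^{\eta|\mathrm{Im}\,z|}\quad(z\in\mathbb C).
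\end{equation}
The second bound holds because an entire function of exponential type $\eta$ that is bounded by $M$ on the real line is bounded by $Me^{\eta|\mathrm{Im}\,z|}$ \citep[Chapter 6]{Boas1954}.

\emph{Step 3: the alternative.}
Let $\mathcal Kf(x)=\frac12\sum_la_l\{f(x+\ii\lambda_l)+f(x-\ii\lambda_l)\}$. By a shift of contour, $\mathcal K$ multiplies the moment generating function by $k$. It can be applied $J$ times to $f$, since $J\eta=1/2$. Put
$$\delta=\frac c{\kappa\sqrt r},\qquad\tilde f=\sum_{j=0}^{J-1}(-\delta\mathcal K)^jf .$$
Under $P_1$, let the slope be $1+\delta$, let $\epsilon$ be unchanged, and let $U$ have density $\phi+\delta\mathcal K\phi$. Let $X$ have the density $f_1$ proportional to $\tilde f$ on $[-T,T]$ and to $f$ elsewhere.

Write $A_U=\mathcal K\phi/\phi$ and $A_X=\mathcal Kf/f$. Then $|A_U|\le(\log n)^C$. By (\ref{strip}), $\int_{|x|>T}(f+|\tilde f|)=O(n^{-4})$. Since $\int\tilde f=1$, we get $\|f_1-\tilde f\|_1=O(n^{-4})$. On $[-T,T]$ the exponential factor in (\ref{strip}) is $n^{o(1)}$, so there
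$$|A_X|\le n^{o(1)},\qquad f_1/f=1-\delta A_X+O(\delta^2n^{o(1)}+n^{-4}).$$
Both new densities are even and within a factor $1+o(1)$ of the old ones. The variance of $U$ is one, because $k(0)=k''(0)=0$. Hence $P_1\in\mathcal W_\gamma$. Finally,
$$\tilde f*(\phi+\delta\mathcal K\phi)=f*\phi-\{(-\delta\mathcal K)^Jf\}*\phi .$$
Since $\delta\le n^{-\alpha/2}$, it follows that $\|p_{1,W}-p_{0,W}\|_1=O(n^{-3})$.

\emph{Step 4: the likelihood ratio.}
Write $U=W-X$ and $\epsilon=y-X$ under both models. The likelihood ratio of $(X,W,y)$ is
$$\ell=\frac{f_1(X)}{f(X)}\{1+\delta A_U(U)\}e^{\delta X\epsilon-\delta^2X^2/2}.$$
Let $\mathcal E=\{|X|\le T,\ |W|\le T',\ |\epsilon|\le\log n\}$. Its complement has probability $O(n^{-4})$ under both models. On $\mathcal E$, the ratio $\ell$ differs from $1+\delta(A_U-A_X+X\epsilon)$ by at most $\delta$.

Let $\zeta$ be an auxiliary standard normal variable. Direct calculation gives $A_U(u)=E_\zeta k(u+\ii\zeta)$. Shifting the contour in $\int\mathcal Kf(x)\phi(w-x)\phi(y-x)\,dx$ gives
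$$E_0(A_X\mid\bZ)=E_0(\tilde A\mid\bZ),\qquad\tilde A=\sum_la_le^{\lambda_l^2}\cos\{\lambda_l(U+\epsilon)\}=E_\zeta k(U+\epsilon+\ii\sqrt2\zeta).$$
Define $S=E_0\{(\ell-1+\delta A_X-\delta\tilde A)I_{\mathcal E}\mid\bZ\}$. Without the indicator, this would equal $p_1/p_0-1$. So (\ref{strip}) and the bounds on $\mathcal E^c$ give $\|p_1-p_0(1+S)\|_1=O(n^{-3})$. Also $|S|\le\delta(\log n)^C\le1/8$, and $S=0$ when $|W|>T'$.

Expanding $k$ about $U$ and using (\ref{kb}), we find
\begin{equation}\label{score}
|A_U-\tilde A+X\epsilon|\le|X-k'(U)||\epsilon|+C\kappa(1+\epsilon^2).
\end{equation}
Given $W=w$ with $|w|\le T'$, the density of $X$ is proportional to $e^{-\Phi}$, where $\Phi(x)=V(x)+(w-x)^2/2$. Let $x_w$ minimize $\Phi$, and put $u_w=w-x_w=V'(x_w)$. Then $|x_w|\le T'$, $|u_w|\le u_*$ and $x_w=H(u_w)$. Since $\Phi''\ge1$, integration by parts gives
$$E_0\{(X-x_w)^2\mid W=w\}\le E_0\{(X-x_w)\Phi'(X)\mid W=w\}=1 .$$
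As $U-u_w=x_w-X$, (\ref{kb}) implies $|X-k'(U)|\le C\kappa(1+|X-x_w|)$. Together with (\ref{score}) and Jensen's inequality, this gives
$$E_0(S^2\mid W)\le C\delta^2\kappa^2=Cc^2/r .$$
For small $c$, Lemma \ref{two}(i) yields $\Rc(\mathcal W_\gamma)\ge\delta^2/16$, which has order $1/(r\kappa^2)$.
\end{proof}

\end{document}
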